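# Dimension reduction for a mean response with missing data: the minimax exponent with many covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Reducing the covariates to a few indices is a standard way to estimate the mean of a response that is missing at random. We determine how many covariates this device can handle when the indices must be learned from the data. Suppose that the conditional mean is an unknown function, of Hölder smoothness $\alpha>\max(1,k/2)$, of a fixed number $k$ of unknown linear indices, and that it varies along every index direction. The selection probability is bounded away from zero and is otherwise arbitrary. The covariate distribution is unknown, with exponential tails and regular low-dimensional projections. No sparsity is assumed. With $n$ subjects and $d=\lfloor n^\gamma\rfloor$ covariates, $0<\gamma<1$, the minimax root mean squared error is
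$$n^{-\min\{1/2,\ (\alpha+1)(1-\gamma)/2\}+o(1)}.$$
Root-$n$ estimation is thus possible for $\gamma<\alpha/(\alpha+1)$ and impossible for $\gamma>\alpha/(\alpha+1)$. Below this threshold we construct doubly robust confidence intervals. They are uniformly asymptotically valid if either the index model holds or a given working selection probability is correct. The construction is theoretical and is not claimed to be computationally efficient.

*Some key words:* Covariate balance; Dimension reduction; Double robustness; Minimax rate; Missing at random; Multiple-index model.

## 1. INTRODUCTION

The more covariates a study records, the more credible it is that they explain nonresponse, and the harder it is to adjust for them. Dimension reduction offers a way out, since only a few indices have to be smoothed over. The indices themselves, however, have as many coefficients as there are covariates.

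Let $(X_i,\delta_i,\delta_iY_i)$ $(i=1,\dots,n)$ be independent and identically distributed, where $X\in\mathbb R^d$ and $\delta$ indicates that $Y$ is observed. The target is $\theta=E(Y)$, and the response is missing at random:
$$\operatorname{pr}(\delta=1\mid X,Y)=\pi(X).\tag{1}$$
Write $\mu(X)=E(Y\mid X)$ and $e=Y-\mu(X)$.

Cheng (1994) averaged a $d$-dimensional kernel estimate of $\mu$. Hu, Follmann & Qin (2010) instead smoothed over a working index, which they called an atom when $\mu(X)$ is a function of it. Their estimator is consistent if either the index is an atom or the selection probability is correctly specified. For fixed $d$ they argued that estimating the index has no first-order effect, and they recommended the method for high-dimensional covariates. We ask how large $d$ can be before the existence of an atom stops being enough for root-$n$ inference, by any method.

DEFINITION 1. *The regression $\mu$ has a linear atom of dimension $k$ if*
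$$\mu(x)=g(B^{\mathrm T}x)\tag{2}$$
*for a $d\times k$ matrix $B$ with orthonormal columns and a function $g$, called the link.*

Work on estimators of this kind has treated fixed $d$ (Luo et al., 2017; Ghosh et al., 2021) or sparse indices (Ma et al., 2019). General balancing arguments leave a remainder of the order of the squared regression error (Hirshberg & Wager, 2021; Gu et al., 2026). Under (2) that error is at least of order $d/n$, so these arguments need $d=o(n^{1/2})$. The same barrier is familiar in two-step estimation (Cattaneo et al., 2019). It has been crossed for parametric estimating equations (Lin et al., 2024) and for linear outcome models (Celentano & Wainwright, 2023). We know of no earlier result that crosses it when the link and the covariate distribution are unknown and the selection probability is unrestricted.

We show that, under the conditions of §3 and with $d$ a power of $n$, the minimax error is
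$$n^{-1/2}+(d/n)^{(\alpha+1)/2}\tag{3}$$
up to a factor $n^{o(1)}$, where $\alpha>\max(1,k/2)$ is the smoothness of the link. For one index and a link with two bounded derivatives, the critical dimension is $n^{2/3}$. For sufficiently smooth links, any power of $n$ below one is allowed. The exponent in (3) also improves on the rate $n^{-1/2}+(d/n)^{\alpha/2}$ for a general $\alpha$-smooth functional of a $d$-dimensional normal mean (Koltchinskii & Zhilova, 2021).

The estimator builds on two known ideas. The first is to evaluate the terms of a Taylor expansion at independent estimates (Koltchinskii & Li, 2023; see also Robins et al., 2008; Chang & Kuchibhotla, 2026). This needs initial estimates with very small bias, which least squares is not known to supply under (2). We produce them by an iteration that reduces the error of every linear functional of the link and indices, although the error in norm does not improve. The second idea is approximate covariate balance (Zubizarreta, 2015; Wong & Chan, 2018; Hirshberg & Wager, 2021), which gains one further power of $(d/n)^{1/2}$.

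The lower bound combines correlated perturbations of $\mu$ and $\pi$ (Robins et al., 2009), moment matching (Lepski et al., 1999) and oscillation along a hidden direction (Diakonikolas et al., 2017; Bruna et al., 2021).

## 2. BIAS-CORRECTED DIMENSION REDUCTION ESTIMATION

Fix $k\ge1$, $\alpha>\max(1,k/2)$ and $L\geq1$. Let $D^jf$ denote the $j$th derivative of $f$, a multilinear form measured in operator norm. Let $\mathcal H$ be the set of functions on $\mathbb R^k$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. For vectors and matrices, $|\cdot|$ is the Euclidean norm.

Suppose that $k\le d\le n^\gamma$ with $\gamma<1$. Enlarging $\gamma$ if necessary, assume that
$$\gamma\ge\gamma_0=\max\{k/(k+2),\,1-1/\alpha\}.$$
Since $\alpha>k/2$, we have $\gamma_0<\alpha/(\alpha+1)$. Put
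$$\rho=n^{-(1-\gamma)/2},\qquad h=n^\epsilon\rho,\qquad M=\lceil1/\epsilon\rceil,\qquad T=(\log n)^2,$$
where $\epsilon>0$ is fixed and small enough that $h^{\min(\alpha,2)}\le\rho$. Then
$$d+h^{-k}\le2n\rho^2,\qquad h^{-2\alpha}\le n^{1-2\alpha\epsilon},\qquad h+h^{\alpha-1}\le2n^{-\epsilon}.\tag{4}$$

Let $\mathcal T$ be the space of real trigonometric polynomials $f(s)=\sum_\xi f_\xi\exp(\mathrm i\xi^{\mathrm T}s)$ with period $6T$ in each coordinate and frequencies $|\xi|\le1/h$. Set $\|f\|_\alpha^2=\sum_\xi(1+|\xi|)^{2\alpha}|f_\xi|^2$.

For $f\in\mathcal H$, multiply $f$ by a smooth cutoff with bounded derivatives that equals one on $[-2T,2T]^k$ and is supported in $(-3T,3T)^k$. Let $f^\circ$ be the periodic extension of the product. Let $f_h\in\mathcal T$ be the convolution of $f^\circ$ with $h^{-k}K(\cdot/h)$, where the Fourier transform of $K$ is smooth and radial, equals one near zero and vanishes outside the unit ball.

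Divide the subjects into blocks $0,1,\dots,b$ of size $m=\lfloor n/(b+1)\rfloor$, where $b=\lceil\log n\rceil$. From the respondents in block 0 form $(M+1)^{M+1}$ disjoint folds, each of size $N=\lfloor m/\{2L(M+1)^{M+1}\}\rfloor$. If there are too few respondents, set $\tilde\mu=0$ and go to Step 3.

*Step 1: a working index.* On one fold, choose $(\hat B,\hat g)$ by least squares. Here $\hat B$ ranges over a minimal $\rho$-net of the matrices with orthonormal columns, and $\hat g$ over a minimal $\rho$-net of $\mathcal H$ in the supremum norm on $[-T,T]^k$. Write $S=\hat B^{\mathrm T}X$ and
$$\mathcal E=\{\eta=(f,v):f\in\mathcal T,\ v\in\mathbb R^{d\times k},\ \hat B^{\mathrm T}v=0\},\qquad Z\eta=f(S)+\nabla\hat g_h(S)^{\mathrm T}v^{\mathrm T}X.$$
Thus $Z\eta$ is a linearization of $f(S+v^{\mathrm T}X)$.

*Step 2: repeated correction.* The estimator of stage 0 is $(\hat g_h,0)$. Given $M+1$ estimators $\eta_l=(f_l,\Delta_l)$ $(l=0,\dots,M)$ of the same stage, computed from disjoint sets of folds, define
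$$\tilde\mu(X)=\sum_{j=0}^M\frac1{j!}D^jf_0(S)[\Delta_1^{\mathrm T}X,\dots,\Delta_j^{\mathrm T}X].\tag{5}$$
On an unused fold put $Y^*=Y-\tilde\mu(X)+Z(f_0,\Delta_1)$. An estimator of the next stage is a minimizer over $\eta=(f,v)\in\mathcal E$ of
$$\|Y^*-Z\eta\|_N^2+h^{2\alpha}\|f\|_\alpha^2,\tag{6}$$
where $\|\cdot\|_N$ is the root mean square over the fold. The final $\tilde\mu$ is (5), formed from $M+1$ estimators of stage $M$.

*Step 3: balancing.* For $t=1,\dots,b$, let $P_t$ and $\|\cdot\|_t$ denote the average and the root mean square over block $t$. With $v_0,v_1,\dots$ ranging over $d\times k$ matrices of operator norm at most 2, define
$$\mathcal A=\{x\mapsto D^jf(v_0^{\mathrm T}x)[v_1^{\mathrm T}x,\dots,v_j^{\mathrm T}x]:0\le j\le M,\ f\in\mathcal T,\ \|f\|_\alpha\le n\},$$
$$\mathcal B=\{x\mapsto(f^\circ-f_h)(v_0^{\mathrm T}x):f\in\mathcal H\}.$$
Let $w$ be a given working selection probability with values in $[1/L,1]$. Choose weights $W_i\in[0,L]$ to minimize $P_t[\delta\{W-1/w(X)\}^2]$ subject to
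$$|P_t\{(1-\delta W)F\}|\le\begin{cases}h\|F\|_t+n^{-1},&F\in\mathcal A,\\ h^{\alpha+1},&F\in\mathcal B.\end{cases}\tag{7}$$
If (7) is infeasible, take $W=1/w(X)$. The weights depend only on the pairs $(X_i,\delta_i)$ in the block. If $\|\tilde\mu\|_t>L+1$, replace $\tilde\mu$ by zero in that block. Finally set
$$\hat\theta_t=P_t[\tilde\mu(X)+\delta W\{Y-\tilde\mu(X)\}],\qquad\hat\theta=\frac1b\sum_{t=1}^b\hat\theta_t,\qquad\hat\sigma^2=\frac{\sum_{t=1}^b(\hat\theta_t-\hat\theta)^2}{b(b-1)}.\tag{8}$$
Each $\hat\theta_t$ has the augmented form of Robins et al. (1994), and $\hat\sigma$ is the usual batch-means standard error.

## 3. ASYMPTOTIC PROPERTIES

Fix $R>0$. Let $\mathcal P_d$ be the set of laws that satisfy (1) and the following conditions.

*Condition 1.* We have $\pi\ge1/L$, $E\{\exp(|Y|/L)\mid X\}\le2$, and $E\exp(|u^{\mathrm T}X|/L)\le2$ for all unit vectors $u$.

*Condition 2.* Every orthogonal projection of $X$ of dimension at most $2k$ has a density that is at least $1/L$ on the centred ball of radius $2R$. For projections of dimension $k$, the density $p$ also satisfies $p\le L$ and $p\{as+(1-a)s'\}\ge\min\{p(s),p(s')\}/L$ for all $s,s'$ and $0\le a\le1$.

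*Condition 3.* Model (2) holds with $g\in\mathcal H$.

*Condition 4.* For every unit vector $u\in\mathbb R^k$, $\sup_{|s|\le R}|u^{\mathrm T}\nabla g(s)|\ge1/L$.

For large $L$, the conditions on $X$ hold for the standard normal law with any $R$. With a small $R$ they hold for all isotropic log-concave laws (Lovász & Vempala, 2007). They are preserved, with a larger $L$, when the density of $X$ is multiplied by a function bounded above and below. Condition 4 says that no index direction is redundant.

An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$. We write $U\prec a_n$ if $|U|\le n^ca_n$ with overwhelming probability for every $c>0$. These statements are uniform over the laws considered and over $d\le n^\gamma$. Powers of $\log n$ are absorbed by $\prec$. Constants $c,C>0$ depend only on $k,\alpha,L,R,\gamma,\epsilon$.

LEMMA 1. *Under Conditions 1–4, with overwhelming probability there are $g^*\in\mathcal H$ and a matrix $\Delta$ with $\hat B^{\mathrm T}\Delta=0$ such that $\mu(X)=g^*(S+\Delta^{\mathrm T}X)$ and*
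$$|\Delta|+[E\{\hat g(S)-g^*(S)\}^2]^{1/2}\le\rho(\log n)^C.$$
*The expectation is over a new $X$. The link $g^*$ satisfies Condition 4 with $R$ and $L$ replaced by $5R/4$ and $2L$.*

When analysing Steps 2 and 3 under Conditions 1–4, we condition on such an outcome of Step 1 and write $g$ for $g^*$. Give $\mathcal E$ the Hilbert norm
$$\|(f,v)\|^2=E\{f(S)^2\}+h^{2\alpha}\|f\|_\alpha^2+|v|^2,$$
and put $\eta^*=(g_h,\Delta)$. Say that an estimator $\tilde\eta$ has *accuracy* $\tau$ if $\|\tilde\eta-\eta^*\|\prec\rho$ and $\langle u,\tilde\eta-\eta^*\rangle\prec\tau$ for every nonrandom unit vector $u\in\mathcal E$, with probability bounds that do not depend on $u$.

LEMMA 2. *Under Conditions 1–4, stage 0 has accuracy $\rho$. If one stage has accuracy $\tau$, the next has accuracy $h^\alpha+n^{-\epsilon}\tau$. Hence stage $M$ has accuracy $h^\alpha$.*

Although the bound in norm remains $\rho$, each linear functional is now estimated to within $h^\alpha$. This suffices because (5) is linear in each of its independent arguments.

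THEOREM 1. *Under Conditions 1–4, for any working probability $w$,*
$$\hat\theta_t-\theta=P_t\{\mu(X)-\theta+\delta We\}+r_t,\qquad\max_{1\le t\le b}|r_t|\prec h^{\alpha+1}.$$

The next result carries double robustness from consistency in fixed dimension to uniform inference with many covariates.

THEOREM 2. *Let $\gamma_0\le\gamma<\alpha/(\alpha+1)$ and $d\le n^\gamma$. Take $\epsilon$ small enough that also $h^{\alpha+1}\le n^{-1/2-c}$ for some $c>0$. Then $\hat\sigma=O_p(n^{-1/2})$ and $(\hat\theta-\theta)/\hat\sigma\to N(0,1)$ in distribution, uniformly over the laws for which either*

(i) *$w=\pi$, Condition 1 holds and $\operatorname{var}(Y)\ge1/L$; or*

(ii) *Conditions 1–4 hold.*

*If both hold, then $(n/V)^{1/2}(\hat\theta-\theta)\to N(0,1)$, where $V=\operatorname{var}\{\mu(X)\}+E\{\operatorname{var}(Y\mid X)/\pi(X)\}$ is the nonparametric efficiency bound.*

*Proof of Theorem 2.* Under (ii), Theorem 1 gives $m^{1/2}(\hat\theta_t-\theta)=\zeta_t+o_p(b^{-1/2})$ uniformly in $t$, where $\zeta_t=m^{1/2}P_t(\mu-\theta+\delta We)$. The $\zeta_t$ are independent and identically distributed. They have mean zero because the weights do not involve the responses. Their fourth moments are bounded, by the Marcinkiewicz–Zygmund inequality. Their variance is at least $\operatorname{var}\{\mu(X)\}$, which Conditions 2–4 bound away from zero. Since $b\to\infty$ and $bm/n\to1$, Lyapunov's theorem and consistency of the sample variance give the result.

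Under (i), Lemma A3 in the Appendix shows that $\delta W=\delta/\pi(X)$ with overwhelming probability. On that event $m^{1/2}(\hat\theta_t-\theta)$ equals
$$m^{1/2}P_t[Y-\theta+\{\delta/\pi(X)-1\}\{Y-\tilde\mu(X)\}].$$
Given block 0, these variables are independent and identically distributed, with mean zero and variance at least $\operatorname{var}(Y)$. Their fourth moments are bounded because $\|\tilde\mu\|_t\le L+1$, so the same argument applies. If both cases hold, setting $W=1/\pi(X)$ in $\zeta_t$ gives variance $V$. $\square$

No estimator can extend this range of $\gamma$ past $\alpha/(\alpha+1)$.

THEOREM 3. *Let $0<\gamma<1$ and $d=\lfloor n^\gamma\rfloor$, and let $L$ be sufficiently large given $k,\alpha,R$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal P_d}\ \operatorname{pr}\left\{|\tilde\theta-\theta|\ge c\left(\frac d{n\log n}\right)^{(\alpha+1)/2}\right\}\ge\frac12,$$
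*where the infimum is over all estimators. This remains true when $X\sim N(0,I_d)$, $e$ is standard normal and independent of $X$, and $\pi\in[1/4,3/4]$ is a function of one of the indices with Lipschitz constant at most $C$. If Condition 4 is dropped from $\mathcal P_d$, the displayed bound holds with the error level replaced by $cd/n$.*

COROLLARY 1. *In the setting of Theorem 3,*
$$\inf_{\tilde\theta}\sup_{\mathcal P_d}\{E(\tilde\theta-\theta)^2\}^{1/2}=n^{-\min\{1/2,\ (\alpha+1)(1-\gamma)/2\}+o(1)}.$$
*For $\gamma<\alpha/(\alpha+1)$ the left-hand side is of exact order $n^{-1/2}$.*

## 4. REMARKS ON THE DIMENSION LIMIT

The exponent in (3) has a simple interpretation. The data locate a subject's index only to within about $\rho=(d/n)^{1/2}$. The position of the index inside an interval of that length therefore acts as an unmeasured confounder. Smoothness limits its effect on the response, beyond a polynomial trend, to $\rho^\alpha$. Its undetected effect on selection is limited to $\rho$, because a larger imbalance can be found and removed using the covariates alone. The bias that remains is the product $\rho^{\alpha+1}$.

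The last part of Theorem 3 explains why earlier arguments stop at $d=n^{1/2}$. The entropy of the model and the bound on the regression error do not involve Condition 4, and without that condition the error $d/n$ is unavoidable. An improvement must use the information that a nonconstant link carries about its indices.

The exact smoothness need not be known, since the procedure tuned to $\alpha$ is valid for smoother links in $\mathcal H$. For $d\le n^\gamma$ it suffices to choose any $\alpha>\max\{1,k/2,\gamma/(1-\gamma)\}$ for which Condition 3 holds.

The working probability may be replaced by an estimate $\hat w\in[1/L,1]$, fitted by a common rule to the pairs $(X_i,\delta_i)$ of each block. Theorem 1 and Theorem 2(ii) are unaffected. If $\|1/\hat w-1/\pi\|_t\prec\rho$, then Lemma A3 and the Cauchy–Schwarz inequality show that $1/\hat w$ satisfies (7) with overwhelming probability. In that case $\hat\theta$ is consistent under Condition 1 alone. The interval statement in Theorem 2(i) is proved only for a given $w$.

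## 5. CONCLUSION

Under Conditions 1–4, a linear atom permits root-$n$ inference on a mean response for any power of $n$ covariates below $n^{\alpha/(\alpha+1)}$, with no model for the selection probability. Beyond that point no method succeeds, even for normal covariates with a known distribution. The threshold does not depend on the fixed number of indices, provided that it is less than $2\alpha$.

The factor $n^{o(1)}$ at and above the threshold is not determined here. We have also not studied the possibly smaller efficiency bound of the index model itself. Steps 1 and 3 involve searches over index directions that we do not know how to perform in polynomial time, and Step 2 uses many folds. A practical version would need further work, and we report no numerical results.

## APPENDIX

### *Proofs*

Block 0 contains enough respondents with overwhelming probability. Given its response indicators, the folds are independent samples from the law of $(X,Y)$ given $\delta=1$. Under that law $E(e\mid X)=0$, and the covariate density relative to the population lies in $[1/L,L]$. Bounds on nonnegative expectations therefore transfer between the two laws up to constants. Also $n/N\prec1$.

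Condition 1 gives $\max_i|v^{\mathrm T}X_i|\prec|v|$ for $v$ independent of the $X_i$, and $\max_i|X_i|\prec d^{1/2}$. For bounded $v$ independent of the $X_i$, all $v^{\mathrm T}X_i$ lie in $[-T,T]^k$ with overwhelming probability. The logarithm of the $z$-covering number of $\mathcal H$ in the supremum norm on $[-3T,3T]^k$ is at most $CT^kz^{-k/\alpha}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1).

For $f\in\mathcal H$ and $2\le j\le M+1$,
$$\|f^\circ-f_h\|_\infty+h\|\nabla(f^\circ-f_h)\|_\infty\le Ch^\alpha,\qquad h^{j-1}\|D^jf_h\|_\infty\le Cn^{-\epsilon},\qquad\|f_h\|_\alpha\prec1.\tag{A1}$$
The first bound holds because the moments of $K$ of positive order vanish. The second follows from $\|D^2f_h\|_\infty\le C(1+h^{\alpha-2})$, Bernstein's inequality for trigonometric polynomials and (4). For the third, the first bound at bandwidth $1/z$ gives $\sum_{|\xi|>z}|f^\circ_\xi|^2\le Cz^{-2\alpha}$ for $z\geq1$, and we sum over $O(\log n)$ dyadic shells.

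Since $\alpha>k/2$, we have $\sum_\xi(1+|\xi|)^{-2\alpha}\le CT^k$. The Cauchy–Schwarz inequality and (4) give, respectively,
$$h^j\|D^jf\|_\infty\prec\|f\|_\alpha\quad(f\in\mathcal T),\qquad\dim\mathcal E\prec n\rho^2.\tag{A2}$$

*Proof of Lemma 1.* The logarithm of the number of candidates $F$ in Step 1 is at most $n\rho^2(\log n)^C$, and one candidate is within $C\rho$ of $\mu$ in $L_2$. Among respondents, the excess loss $(F-\mu)^2-2e(F-\mu)$ has mean $E(F-\mu)^2$. For $j\ge2$ its $j$th absolute moment is at most $j!C^jE(F-\mu)^2$. Bernstein's inequality and a union bound give, with overwhelming probability,
$$[E\{\hat g(S)-\mu(X)\}^2]^{1/2}\le\rho(\log n)^C.\tag{A3}$$

Let $\omega$ be the operator norm of $(I-\hat B\hat B^{\mathrm T})B$. If $\omega>0$, the span of $B$ and $\hat B$ contains a unit vector $z$ with $\hat B^{\mathrm T}z=0$ and $B^{\mathrm T}z=\omega u$, where $|u|=1$. By Condition 4 and Hölder continuity of $\nabla g$, there is a ball of fixed radius in this span on which $|u^{\mathrm T}\nabla g(B^{\mathrm T}x)|\ge1/(2L)$. The ball can be taken inside the centred ball of radius $2R$.

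On this ball, $\hat g(\hat B^{\mathrm T}x)-g(B^{\mathrm T}x)$ is monotone in the direction $z$, with slope at least $\omega/(2L)$ in absolute value. Condition 2 then bounds the left-hand side of (A3) below by $c\omega$.

Hence $Q=\hat B^{\mathrm T}B$ has singular values in $[1-o(1),1]$. Put $\Delta=BQ^{-1}-\hat B$ and $g^*(s)=g(Q^{\mathrm T}s)$. Then $\hat B^{\mathrm T}\Delta=0$, $|\Delta|\le C\omega$ and $g^*\in\mathcal H$. The representation of $\mu$ and the modified Condition 4 follow directly. The bound on $\hat g-g^*$ follows from (A3), because $g^*$ is Lipschitz. $\square$

LEMMA A1. *Under Conditions 1 and 2, uniformly over $f\in\mathcal T$ and $0\le j\le M$,*
$$h^{2j}E|D^jf(S)|^2\prec E\{f(S)^2\}+h^{2\alpha}\|f\|_\alpha^2.$$

*Proof.* By (A2), the event $S\notin[-T,T]^k$ contributes a negligible amount. For $j\ge\alpha$, Parseval's identity gives
$$h^{2j}\int_{[-3T,3T]^k}|D^jf|^2\prec h^{2\alpha}\|f\|_\alpha^2.\tag{A4}$$
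This settles the case $j\ge\alpha$, since the density $p$ of $S$ is bounded.

Let $j<q=\lceil\alpha\rceil$, and cover $[-T,T]^k$ by a grid of cubes $I$ of side $h$. Put $p_I=\sup_Ip$ and choose $s\in I$ with $p(s)\ge p_I/2$. By Condition 2, $p\ge cp_I$ on the ball $V_I=\{(1-h)s+hz:|z|\le R\}$. Both $I$ and $V_I$ lie in a ball $U_I$ of radius $CTh$.

The Bramble–Hilbert lemma (Brenner & Scott, 2008, Lemma 4.3.8) provides a polynomial $P$ of degree less than $q$ such that
$$\|D^l(f-P)\|_{L_2(U_I)}\le C(Th)^{q-l}\|D^qf\|_{L_2(U_I)}\qquad(l<q).$$
The ratio of the radii of $U_I$ and $V_I$ is $O(T)$, so $h^j\|D^jP\|_{L_2(U_I)}\prec\|P\|_{L_2(V_I)}$. Consequently
$$h^{2j}\int_I|D^jf|^2\prec\int_{V_I}f^2+h^{2q}\int_{U_I}|D^qf|^2.$$
Multiply by $p_I\le L$ and sum over $I$. Each point lies in $O(T^k)$ of the balls $U_I$, so (A4) completes the proof. $\square$

Lemmas 1 and A1, together with (A1) and $h^\alpha\le\rho$, give
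$$\|(\hat g_h,0)-\eta^*\|\prec\rho,\qquad E|\nabla(\hat g_h-g_h)(S)|^2\prec(\rho/h)^2=n^{-2\epsilon}.\tag{A5}$$

LEMMA A2. *Assume Conditions 1–4. On any fold not used in Step 1, simultaneously for all $\eta=(f,v)\in\mathcal E$ and $0\le j\le M$,*
$$h^j\|D^jf(S)\|_N\prec\|\eta\|,\qquad\|v^{\mathrm T}X\|_N\prec|v|,\qquad\|\nabla(g_h-\hat g_h)(S)^{\mathrm T}v^{\mathrm T}X\|_N\prec n^{-\epsilon}|v|.\tag{A6}$$
*The same bounds hold on blocks $1,\dots,b$. On such a fold, with overwhelming probability,*
$$\|Z\eta\|_N^2+h^{2\alpha}\|f\|_\alpha^2\ge c\|\eta\|^2\qquad(\eta\in\mathcal E).\tag{A7}$$

*Proof.* We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Suppose that independent copies of a random vector, of dimension polynomial in $n$, have norm at most $a_2$ and second-moment matrix of operator norm at most $a_1^2$. Then the empirical second-moment matrix has error $\prec a_1a_2N^{-1/2}+a_2^2N^{-1}$ in operator norm. Condition 1 lets us truncate $|X|$ at $d^{1/2}T$ with negligible effect.

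Apply this to each coordinate of the three linear maps in (A6). Up to factors absorbed by $\prec$, we may take $(a_1,a_2)$ to be $(1,h^{-\alpha})$, $(1,d^{1/2})$ and $(n^{-\epsilon},d^{1/2})$, respectively. The first pair comes from Lemma A1 and (A2). The third comes from (A5), after truncating $|v^{\mathrm T}X|$ at $T|v|$. Now (4) gives (A6).

For $Z$ we may take $(a_1,a_2)=(1,h^{-\alpha}+d^{1/2})$, and the resulting error tends to zero by (4). It therefore suffices to prove (A7) for population moments.

Apply Condition 2 to $(S,z^{\mathrm T}X)$ for a countable dense set of unit vectors $z$ orthogonal to $\hat B$. For almost every $|s|\le3R/2$, and by continuity for all such $z$, we obtain $p(s)\operatorname{var}(z^{\mathrm T}X\mid S=s)\ge c$. Hence
$$E(Z\eta)^2\ge c\int_{|s|\le3R/2}|v\nabla\hat g_h(s)|^2\,ds.$$
With $g$ in place of $\hat g_h$, the integral is at least $c|v|^2$. To see this, apply the modified Condition 4 to the leading right singular vector of $v$ and use Hölder continuity of $\nabla g$. By (A1) and (A5), the replacement changes the integral by $o(|v|^2)$. Thus $E(Z\eta)^2\ge c|v|^2$. Finally, $E\{f(S)^2\}\le2E(Z\eta)^2+C|v|^2$. $\square$

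*Proof of Lemma 2.* The claim for stage 0 is (A5). Let $\eta_0,\dots,\eta_M$ be independent with accuracy $\tau$. On a new fold or block, all $|\Delta^{\mathrm T}X_i|$ and $|\Delta_l^{\mathrm T}X_i|$ are $\prec\rho$. Expanding $g_h(S+\Delta^{\mathrm T}X)$ to order $M$ and telescoping gives
$$\mu-\tilde\mu=(g^\circ-g_h)(S+\Delta^{\mathrm T}X)+\sum_{j=0}^MA_j+\sum_{j=1}^M\sum_{l=1}^jA_{jl}+r,\tag{A8}$$
where
$$A_j=\frac1{j!}D^j(g_h-f_0)(S)[\Delta_1^{\mathrm T}X,\dots,\Delta_j^{\mathrm T}X],$$
$$A_{jl}=\frac1{j!}D^jg_h(S)[\Delta_1^{\mathrm T}X,\dots,\Delta_{l-1}^{\mathrm T}X,(\Delta-\Delta_l)^{\mathrm T}X,\Delta^{\mathrm T}X,\dots,\Delta^{\mathrm T}X].$$
By (A1), $\max_i|r(X_i)|\prec h^{-M}\rho^{M+1}\le n^{-1}$.

Each $A_j$ and $A_{jl}$ has the form $\Gamma(\eta^*-\eta_l)$, with $l=0$ for $A_j$. Here $\Gamma$ is a random linear map from $\mathcal E$ to $(\mathbb R^N,\|\cdot\|_N)$ that is independent of $\eta_l$. By (A1) and (A6), its operator norm is

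- $\prec(\rho/h)^j=n^{-j\epsilon}$ for $A_j$;
- $\prec1$ for $A_{11}$;
- $\prec\rho^{j-1}\|D^jg_h\|_\infty\le Cn^{-\epsilon}$ for $A_{jl}$ with $j\ge2$.

Now
$$Y^*-Z\eta^*=e+\mu-\tilde\mu-Z\{\eta^*-(f_0,\Delta_1)\}.$$
The last term cancels $A_0$ and changes $A_{11}$ into $\nabla(g_h-\hat g_h)(S)^{\mathrm T}(\Delta-\Delta_1)^{\mathrm T}X$. By (A6), every map $\Gamma$ that remains has norm $\prec n^{-\epsilon}$.

Let $J$ be the operator on $\mathcal E$ with $\langle J\eta,\eta\rangle=h^{2\alpha}\|f\|_\alpha^2$. Let $Z^\dagger$ be the adjoint of $Z$, and put $G=Z^\dagger Z+J$ and $H=G^{-1}Z^\dagger$. By (A7), $G^{-1}$ and $H$ have bounded norm with overwhelming probability. They depend only on the covariates of the new fold. Since $0\le J\le I$, we have $\|J\eta^*\|\le h^\alpha\|g_h\|_\alpha\prec h^\alpha$. The normal equations of (6) therefore give
$$\tilde\eta-\eta^*=H(Y^*-Z\eta^*)-G^{-1}J\eta^*=He+\sum H\Gamma(\eta^*-\eta_l)+r',$$
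where $\|r'\|\prec h^\alpha$ and the sum has a bounded number of terms.

Fix a unit vector $u$. Given the covariates, $\langle u,He\rangle$ is an average of independent centred errors whose coefficients have bounded root mean square. Hence $\langle u,He\rangle\prec n^{-1/2}\le h^\alpha$. Conditioning on $(H,\Gamma)$, which is independent of $\eta_l$, gives
$$\langle u,H\Gamma(\eta^*-\eta_l)\rangle=\langle\Gamma^\dagger H^\dagger u,\eta^*-\eta_l\rangle\prec n^{-\epsilon}\tau.$$
This proves the bound for linear functionals.

Summing over an orthonormal basis gives $\|He\|^2\prec\dim(\mathcal E)/n\prec\rho^2$. The other terms have norm $\prec n^{-\epsilon}\rho+h^\alpha\le2\rho$, which proves the bound in norm. The final assertion holds because $n^{-\epsilon M}\rho\le h^\alpha$. $\square$

LEMMA A3. *Under Condition 1, with $\chi=1-\delta/\pi(X)$ and the convention $0/0=0$,*
$$\sup_{F\in\mathcal A}\frac{\{|P_t(\chi F)|-n^{-1}\}_+}{\|F\|_t}\prec\rho,\qquad\sup_{F\in\mathcal B}|P_t(\chi F)|\prec\rho h^\alpha.$$
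*In particular, $W=1/\pi(X)$ satisfies (7) with overwhelming probability.*

*Proof.* Condition on the covariates, assuming as we may that $\max_i|X_i|\le n$. The $\chi_i$ are independent, centred and bounded.

The values $F(X_i)$ for $F\in\mathcal A$ are $n^C$-Lipschitz in the parameters of $F$. Hence $\mathcal A$ has an $n^{-2}$-net in the maximum norm over the block, with log-cardinality $\prec d+h^{-k}\le2n\rho^2$. Hoeffding's inequality gives
$$\operatorname{pr}\{|P_t(\chi F)|>z\|F\|_t\}\le2\exp(-cmz^2)$$
for each member of the net. A union bound proves the first claim, the discretization error being less than $n^{-1}$.

The class $\mathcal B$ contains zero and is bounded by $Ch^\alpha$. Its $z$-entropy in the same norm is at most $C\{T^kz^{-k/\alpha}+d\log(n/z)\}$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) and $\alpha>k/2$ give
$$\sup_{F\in\mathcal B}|P_t(\chi F)|\prec n^{-1/2}\int_0^{Ch^\alpha}\{z^{-k/\alpha}+d\log(n/z)\}^{1/2}dz\prec h^\alpha\left(\frac{h^{-k}+d}n\right)^{1/2}\prec\rho h^\alpha.\qquad\square$$

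*Proof of Theorem 1.* By Lemma 2 and (A8), $\|\tilde\mu-\mu\|_t\prec\rho$. With overwhelming probability, therefore, $\tilde\mu$ is not replaced by zero, and we analyse (8) without that replacement. By Lemma A3 we may also assume (7). Direct calculation gives
$$r_t=-P_t\{(1-\delta W)(\mu-\tilde\mu)\}.$$

Substitute (A8). Its first term belongs to $\mathcal B$ and contributes at most $h^{\alpha+1}$. Its last term contributes $\prec n^{-1}\le h^{\alpha+1}$.

Every other term contributes $\Lambda(\eta^*-\eta_l)$, where $\Lambda\eta=P_t\{(1-\delta W)\Gamma\eta\}$. The linear functional $\Lambda$ is independent of $\eta_l$, because the weights depend only on block $t$. If $\|\eta\|\le1$, then $\|f\|_\alpha\le h^{-\alpha}\le n$. Also $\|g_h\|_\alpha\le n$, and the $\Delta_l$ have norm at most one with overwhelming probability. On that event $\Gamma\eta\in\mathcal A$ for all $\|\eta\|\le1$, so (7) gives $\|\Lambda\|\le h\|\Gamma\|+n^{-1}\prec h$.

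Since $\eta_l$ has accuracy $h^\alpha$, conditioning on $\Lambda$ yields $\Lambda(\eta^*-\eta_l)\prec h^{\alpha+1}$. A union bound over the blocks completes the proof. $\square$

*Proof of Theorem 3.* It suffices to treat $k=1$. For larger $k$, use the construction below on $d-k+1$ coordinates, and add to $Y$ the sines of the other $k-1$ coordinates. This known term does not change the testing problem. The link $\sum_j\sin s_j$ satisfies Condition 4 for large $L$, because the functions $\cos s_j$ are linearly independent on every ball. So does any perturbation of it whose gradient tends uniformly to zero.

*Construction.* In this proof put $\rho=(d/n)^{1/2}$, and fix an integer $q$ with $n\rho^{q+1}\to0$. Let $U$ be uniform on the circle, and let $p_0=1,p_1,\dots,p_q$ be the orthonormal polynomials for the law of $\cos U$. Define
$$Q_s(z)=\sum_{j=0}^qp_j(z)\,E\{p_j(\cos U-s)\}.$$
Then $Q_0=1$, and $|Q_s-1|+|Q_s'|\le Cs$ on $[-1,1]$ for $0\le s\le1$. For every polynomial $P$ of degree at most $q$, $E\{Q_s(\cos U)P(\cos U)\}=E\{P(\cos U-s)\}$. In particular,
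$$E\{Q_s(\cos U)(\cos U+s)^j\}=E(\cos^jU)\qquad(j=0,\dots,q).\tag{A9}$$

Under the prior $\Pi$, let $\beta=\{(1-|v|^2)^{1/2},v\}$, with $v$ uniform on the ball of radius $r\le1/2$ in $\mathbb R^{d-1}$. Put $\omega=c_1r/2$ and $\ell=\omega/(8\log n)^{1/2}$, where $c_1\in(0,1)$ is chosen below. For $s\in\{0,s_1\}$, define $P_{\beta,s}$ by $X\sim N(0,I_d)$ and
$$\pi(X)=\tfrac12Q_s\{\cos(\beta^{\mathrm T}X/\ell)\},\qquad Y=\lambda\sin(\beta^{\mathrm T}X)+a\{\cos(\beta^{\mathrm T}X/\ell)+s\}+e,$$
with $e$ an independent standard normal variable.

For the main assertion take $(\lambda,r,a,s_1)=(1,\rho,\ell^\alpha,\ell)$. For large $n$ and $L$, these laws satisfy Conditions 1–4 and the further restrictions in the theorem. For the assertion without Condition 4 take $(\lambda,r,a,s_1)=(0,1/2,\rho,\rho)$. These laws satisfy Conditions 1–3, since $1/\ell$ grows only logarithmically.

In both cases $\theta$ does not depend on $\beta$, and its values at $s=0$ and $s=s_1$ differ by $as_1$, which has the required order. It remains to show that the two mixtures $\int P_{\beta,s}^n\,d\Pi$ have total variation distance $o(1)$.

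*Averaging the phase.* Let $\bar P_{\beta,s}$ be the law of the observed data when $\beta^{\mathrm T}X/\ell$ is replaced in both cosines by the same independent uniform $U$. Under this law, $\delta$ is independent of $X$ with mean $1/2$. Given $X$ and $\delta=1$, the variable $Y-\lambda\sin(\beta^{\mathrm T}X)$ is a normal location mixture with mixing law on $[-2a,2a]$.

By (A9), the mixing laws for $s=0$ and $s=s_1$ share their first $q$ moments. Taylor expansion of the normal density in $L_1$ bounds the distance between $\bar P_{\beta,0}$ and $\bar P_{\beta,s_1}$ by $Ca^{q+1}=o(n^{-1})$. It therefore suffices to prove, for each $s$, which we now omit from the notation, that
$$\left\|\int P_\beta^n\,d\Pi-\int\bar P_\beta^n\,d\Pi\right\|_{\rm TV}\to0.\tag{A10}$$

Let $\nu$ be the observed-data law under which $X\sim N(0,I_d)$, $\delta\sim{\rm Ber}(1/2)$ and $Y\sim N(0,1)$ are independent. Put $D_\beta=d(P_\beta-\bar P_\beta)/d\nu$, whose norm in $L_2(\nu)$ is bounded.

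Replace $P_\beta$ by $\bar P_\beta$ one observation at a time. At a given replacement, let $\mathcal O$ denote the other $n-1$ observations, and let $\tilde\beta$ be a draw from the posterior given $\mathcal O$. Given $\mathcal O$, the vectors $\beta$ and $\tilde\beta$ are independent and identically distributed. The total variation cost of this replacement is thus at most
$$E\left\|\int D_\beta\,\Pi(d\beta\mid\mathcal O)\right\|_{L_1(\nu)}\le\{E\langle D_\beta,D_{\tilde\beta}\rangle_\nu\}^{1/2}.\tag{A11}$$

*The two directions are separated.* Let $P_*$ have $X\sim N(0,I_d)$, $\pi=1/2$, standard normal errors and regression function $\mu_*(x)=\lambda\sin x_1$. Given $X$ and the phase, the second moment of the likelihood ratio with respect to $P_*$ is
$$\tfrac12(2-Q_s)^2+\tfrac12Q_s^2\exp\{(\mu-\mu_*)^2\}\le1+(Q_s-1)^2+C(\mu-\mu_*)^2.$$
Hence both $P_\beta$ and, by convexity, $\bar P_\beta$ have $\chi^2$-divergence from $P_*$ at most $C(\lambda r^2+a^2+s_1^2)\le C\rho^2$. This constant does not depend on $c_1$.

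Every ball of radius $c_1r$ has prior mass at most $c_1^{d-1}$. Change the law of $\mathcal O$ to $P_*^{n-1}$, keeping the rule that generates $\tilde\beta$ from $\mathcal O$. This makes $\tilde\beta$ independent of $\beta$, so the Cauchy–Schwarz inequality gives
$$\operatorname{pr}(|\beta-\tilde\beta|<c_1r)\le\{\exp(Cd)\,c_1^{d-1}\}^{1/2}\le\exp(-d)\tag{A12}$$
for a sufficiently small constant $c_1$.

*Separated directions give nearly orthogonal differences.* Suppose that $|\beta-\tilde\beta|\ge c_1r$. Since $\beta^{\mathrm T}\tilde\beta\ge0$, the conditional variance of $\beta^{\mathrm T}X$ given $\tilde\beta^{\mathrm T}X$ is
$$1-(\beta^{\mathrm T}\tilde\beta)^2\ge|\beta-\tilde\beta|^2/2\ge\omega^2.$$

The density of $P_\beta$ with respect to $\nu$ is $\Psi(\beta^{\mathrm T}X,\beta^{\mathrm T}X/\ell)$. Here $\Psi(z,u)=2-Q_s(\cos u)$ if $\delta=0$. If $\delta=1$, then
$$\Psi(z,u)=Q_s(\cos u)\exp(Y\kappa-\kappa^2/2),\qquad\kappa=\lambda\sin z+a(\cos u+s).$$
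Fourier expansion in $u$ gives the uniformly convergent series
$$D_\beta=\sum_{j\ne0}\Psi_j(\beta^{\mathrm T}X)\exp(\mathrm ij\beta^{\mathrm T}X/\ell)$$
for fixed $(\delta,\delta Y)$.

Each $\Psi_j$ is entire and is bounded by $C\exp(C|\delta Y|)$ on the strip $|\operatorname{Im}z|\le\omega^2/\ell$. Indeed, $\omega^2/\ell\to0$ when $\lambda=1$, and $\Psi$ does not depend on $z$ when $\lambda=0$. Let $\phi_\omega$ be the $N(0,\omega^2)$ density. Shifting the contour by $\mathrm i\operatorname{sign}(j)\omega^2/\ell$ gives, for all real $z_0$,
$$\left|\int\Psi_j(z)\exp(\mathrm ijz/\ell)\phi_\omega(z-z_0)\,dz\right|\le C\exp\{C|\delta Y|-(|j|-\tfrac12)\omega^2/\ell^2\}.$$

A normal law of variance at least $\omega^2$ is a mixture of translates of $\phi_\omega$, and $\omega^2/\ell^2=8\log n$. Summing over $j$ yields
$$|E_\nu(D_\beta\mid\tilde\beta^{\mathrm T}X,\delta,\delta Y)|\le Cn^{-4}\exp(C|\delta Y|).$$
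Therefore $|\langle D_\beta,D_{\tilde\beta}\rangle_\nu|\le Cn^{-4}$.

By (A11) and (A12), the $n$ replacements cost at most $Cn\{n^{-4}+\exp(-d)\}^{1/2}\to0$. This proves (A10). An estimator with error less than $as_1/2$ identifies $s$, so under one of the two mixtures it fails to achieve that error with probability at least $1/2-o(1)$. $\square$

*Proof of Corollary 1.* Construct $\hat\theta$ with $\max(\gamma,\gamma_0)$ in place of $\gamma$, and truncate it to $[-L,L]$, an interval that contains $\theta$. By Theorem 1 its root mean squared error is $O(n^{-1/2}+n^ch^{\alpha+1})$ for every $c>0$. Since $\epsilon$ can be arbitrarily small and $\gamma_0<\alpha/(\alpha+1)$, both upper bounds follow.

Theorem 3 gives the lower bound with exponent $(\alpha+1)(1-\gamma)/2$. For the lower bound $cn^{-1/2}$, take normal covariates and errors and $\pi=1/2$, and compare the links $\sum_j\sin s_j$ and $\sum_j\sin s_j+n^{-1/2}$. The two sample laws have Kullback–Leibler divergence $1/4$, and their values of $\theta$ differ by $n^{-1/2}$. $\square$
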